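# Universality Laws for Binary Embeddings of Arbitrary Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distortion of the map $x\mapsto\operatorname{sgn}(Ax)$ from a subset $K$ of the unit sphere in $\mathbb R^n$ to the Hamming cube $\{-1,+1\}^m$ when $A$ is not Gaussian. Oymak and Recht observed that a sparse matrix appears to have the same distortion as a Gaussian one, and asked whether binary embedding obeys a universality law. We prove that it does. For independent subexponential entries, the two distortions differ by $o(1)$ whenever $K$ has Gaussian width $O(\sqrt m)$, its vectors have uniformly small entries, and $\log n=o(m)$. No convexity or other structure is assumed. The law extends to sparse Gaussian matrices of density $p\gg\max\{\sup_{x\in K}\|x\|_\infty^2,\ m^{-1}\log(e+n/m)\}$. The conditions on $n$ and $p$ are of the best possible order. We also treat dependent entries when $K$ spans a subspace, and obtain a near-linear time map that attains the Gaussian distortion with the same number of bits.

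## 1 Introduction

A random matrix followed by the sign function is the simplest way to turn high-dimensional vectors into short bit strings. Its quality on a subset $K$ of the unit sphere is measured by the distortion

$$\delta_{bin}(A,K)=\sup_{x,y\in K}\big|d_H(\operatorname{sgn}Ax,\operatorname{sgn}Ay)-\operatorname{ang}(x,y)\big|.$$

Here $A\in\mathbb R^{m\times n}$, $d_H$ is the fraction of differing bits, and $\operatorname{ang}$ is the angle divided by $\pi$.

For a standard Gaussian matrix $G$, the distortion is bounded in terms of the width $\omega(K)=\mathbb E\sup_{x\in K}\langle g,x\rangle$, where $g\sim\mathcal N(0,I_n)$. Plan and Vershynin [15] showed that $O(\delta^{-6}\omega^2(K))$ rows give distortion $\delta$. Oymak and Recht [13] reduced the factor $\delta^{-6}$ to $\delta^{-4}\log\delta^{-1}$, and to $\delta^{-2}$ for subspaces. Dirksen and Strachan [9], building on [7], showed that some sets require $\delta^{-3}$.

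The experiments of [13, Section 7] suggest that Gaussian entries are not special: erasing two thirds of them leaves the distortion curves visibly unchanged. That paper closes by asking which matrices behave like $G$, and whether the universality laws of linear embedding [10, 14] have a binary counterpart. Since $\delta_{bin}(G,K)$ is not known exactly for general $K$, an answer has to compare the two distortions without computing either. We give such a comparison.

**Earlier work on non-Gaussian maps:** Ai et al. [1] identified large coordinates of the signal as the obstacle to non-Gaussian one-bit sensing. Dirksen and Mendelson [6] obtained uniform bounds, up to constants, after adding random thresholds. Smola [17] recently analyzed signs of sparse Gaussian projections for finitely many pairs. Exact universality is known for neighboring problems: linear embedding [14], empirical risk minimization with Lipschitz losses [11], and the Ising perceptron [12]. Those results concern $m$ comparable, or nearly comparable, to $n$. Two difficulties separate them from the present question.

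**The discontinuity of the sign:** One cannot simply smooth the sign function. Already in a $d$-dimensional subspace, some point lies on $d-1$ of the hyperplanes, which can be a constant fraction of them. We show that for a Gaussian matrix and an arbitrary set, such points can be repaired. Every sign pattern that is almost attained is attained with a margin by a nearby point of $K$, apart from a few bits.

**Large ambient dimension:** When $n\gg m$, pieces of $K$ of negligible diameter can have width of order $\sqrt m$ and can change a constant fraction of the bits. A net of $K$ does not see them. A Gaussian matrix maps such a piece approximately onto a Euclidean ball. This is the Dvoretzky–Milman phenomenon, used for lower bounds in [7, 9]; see [3] for other non-Gaussian versions. We prove that, in an $\ell_1$ sense, matrices with independent entries produce the same ball, on all pieces at once. This remains true for very sparse matrices and for $n$ almost exponential in $m$.

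**Fast embedding:** An isometry that flattens all vectors removes the restriction on large coordinates. Combined with a sparse matrix, it gives a near-linear time embedding with no loss in the number of bits. The fast embeddings of arbitrary sets in [8, 13] lose factors polylogarithmic in $n$.

## 2 Main results on universality

Throughout, $K$ is a nonempty compact subset of the unit sphere and $\operatorname{sgn}(0)=1$. The rows of $A$ and $G$ are $a_i$ and $g_i$. We write $\|\cdot\|$ for the Euclidean norm, $B_2^m$ for its unit ball, and $|y|_1=m^{-1}\|y\|_1$. The letters $c,C$ denote positive absolute constants unless a dependence is indicated.

**Definition 2.1 ($L$-matrix).** Let $L\ge4$. A random matrix is an $L$-matrix if its entries are independent, have mean zero and variance one, and satisfy $\mathbb E|A_{ij}|^3e^{|A_{ij}|/L}\le L$.

Gaussian and Rademacher matrices are $4$-matrices. The *$p$-sparse Gaussian matrix* has independent entries that are $\mathcal N(0,1/p)$ with probability $p$ and zero otherwise. It is an $L$-matrix with $L=4/\sqrt p$.

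Our results apply to the distortion and to other worst-case properties of the code.

**Definition 2.2 (Statistic).** A statistic of order $r$ is a quantity

$$S(A)=\sup_{x_1,\dots,x_r\in K}H(x_1,\dots,x_r;\ \operatorname{sgn}Ax_1,\dots,\operatorname{sgn}Ax_r),$$

where $H$ is $1$-Lipschitz in each point with respect to $\|\cdot\|$ and in each bit string with respect to $d_H$.

The distortion is a statistic of order two. For $\lambda\ge1$, so are the suprema of $(d_H-\lambda\|x-y\|)/\lambda$ and $(\|x-y\|-\lambda d_H)/\lambda$, which describe locality sensitivity and robust one-bit recovery. The best training accuracy of a classifier from $K$ on fixed labels is a statistic of order one.

**Theorem 2.3 (Universality).** For every $\varepsilon\in(0,1)$ and $r\ge1$ there is $\eta>0$ such that the following holds for all $m,n,L$. Let $A\in\mathbb R^{m\times n}$ be an $L$-matrix, let $\omega^2(K)\le m/\varepsilon$, and assume two conditions.

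- **Lindeberg condition:** for every row $i$ and every $x\in K$,
$$\sum_j\mathbb E\min\{|A_{ij}x_j|^2,|A_{ij}x_j|^3\}\le\eta.\tag{2.1}$$
- **Dimension condition:**
$$L^2\log(e+n/m)\le\eta m.\tag{2.2}$$

Then every statistic of order $r$ satisfies

$$|\mathbb ES(A)-\mathbb ES(G)|\le\varepsilon,\qquad \mathbb P\big(|S(A)-\mathbb ES(G)|>2\varepsilon\big)\le2e^{-2\varepsilon^2m/r^2}.\tag{2.3}$$

Condition (2.1) is the usual condition for a single variable $\langle a_i,x\rangle$ to be nearly Gaussian. It holds if $L\|x\|_\infty\le\eta$ on $K$.

**Corollary 2.4.** Let $m\to\infty$, with $n$ and $K$ depending on $m$ and $\omega^2(K)=O(m)$. Put $\theta=\sup_{x\in K}\|x\|_\infty$. Suppose the entries of $A$ are i.i.d., centered and of variance one. Then $\delta_{bin}(A,K)-\mathbb E\delta_{bin}(G,K)\to0$ in probability in each of the following cases.

- **Light tails:** the entries have a fixed subexponential law, $\theta\to0$, and $\log n=o(m)$.
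- **Sparse matrices:** $A$ is $p$-sparse Gaussian, $\theta^2=o(p)$, and $\log(e+n/m)=o(pm)$.
- **Heavy tails:** the entries have a fixed symmetric law with a finite moment of order $s>2$, $\theta\to0$, and $n\le m^\alpha$ for a fixed $\alpha<s/2$.

The next result shows what happens outside these hypotheses. Say that universality *fails* if $|\mathbb E\delta_{bin}(A,K)-\mathbb E\delta_{bin}(G,K)|$ stays bounded away from zero as $m\to\infty$.

**Theorem 2.5 (Necessity).**

1. Let $A$ be $p$-sparse Gaussian with $p\le1/2$. If $s\le n$ and $ps=O(1)$, universality fails for a two-point set with $\theta^2=1/s$.
2. Let $A$ be Rademacher, in which case put $p=1$, or $p$-sparse Gaussian with $p\to0$ and $pm\to\infty$. If $\log(n/m)\ge c_0pm$ for some fixed $c_0>0$, universality fails for sets with $\omega^2(K)=O(m)$ and $\theta^2=o(p)$.
3. Let $A$ be Rademacher. Universality fails for sets with $n=O(m\log m)$, hence $\omega^2(K)=O(m\log m)$, and $\theta=O(m^{-1/2})$. With $n=m+1$ and $\theta=O(m^{-1/2})$, a statistic of order two can have $\mathbb ES(A)-\mathbb ES(G)\ge c/\log m$.

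Theorem 2.3 is a statement at fixed accuracy, and we do not track the dependence of $\eta$ on $\varepsilon$. The last assertion above shows that, for general statistics, this dependence cannot be polynomial.

**Implications for subspaces:** For a subspace we need neither independent entries nor a restriction on $n$.

**Theorem 2.6.** For every $\varepsilon\in(0,1)$ and $r\ge1$ there is $\eta>0$ with the following property. Let $K$ be the unit sphere of a subspace of dimension $d\le m/\varepsilon$. Suppose the rows of $A$ are independent, and each $\langle a_i,x\rangle$ with $x\in K$ has second moment one and is within Kolmogorov distance $\eta$ of $\mathcal N(0,1)$. Then (2.3) holds.

Finally, after a sketching step, no condition on the coordinates is needed.

**Theorem 2.7.** For all $\varepsilon,m,n$ there is a random $m\times n$ matrix $A$, which can be applied in $O_\varepsilon(m+n\log^C(2n))$ expected operations, such that

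$$|\mathbb E\delta_{bin}(A,K)-\mathbb E\delta_{bin}(G,K)|\le\varepsilon\qquad\text{for every $K$ with }\omega^2(K)\le m/\varepsilon.$$

Section 3 derives Theorems 2.3 and 2.6 from two auxiliary theorems, which are proved in Sections 4 and 5. Section 6 proves Theorem 2.5, and Section 7 proves Theorem 2.7.

## 3 Main proofs

Changing one row changes a statistic by at most $r/m$. By McDiarmid's inequality, the second part of (2.3) follows from the first. It also suffices to prove the first with $Cr\varepsilon$ in place of $\varepsilon$, since decreasing $\varepsilon$ weakens the hypothesis on the width.

### 3.1 Preliminary results

For $t\in(0,1)$ define the penalties

$$\varphi^+(u)=\min\{1,\max\{0,-u/t\}\},\qquad\varphi^-(u)=\varphi^+(u-t),$$

and the smoothed statistics

$$S^\pm(A)=\sup_{x_l\in K,\ \sigma_l\in\{\pm1\}^m}\Big[H(x;\sigma)-\frac1m\sum_{l=1}^r\sum_{i=1}^m\varphi^\pm\big(\sigma_{li}\langle a_i,x_l\rangle\big)\Big].$$

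A correct sign costs nothing under $\varphi^+$, and an incorrect sign costs $1$ under $\varphi^-$. Since $H$ is Lipschitz, every matrix satisfies

$$S^-(A)\le S(A)\le S^+(A).\tag{3.1}$$

The expression in brackets is continuous in the points. Hence $\mathbb ES^\pm$ is the limit of its values on an increasing sequence of finite subsets of $K$.

The first auxiliary theorem closes the gap in (3.1). We need it only for Gaussian matrices.

**Theorem 3.1.** For every $\varepsilon\in(0,1)$ there is $t>0$ such that $\mathbb ES^+(G)\le\mathbb ES^-(G)+3r\varepsilon$ whenever $\omega^2(K)\le m/\varepsilon$.

The second describes $AK$ as a union of balls whose radii do not depend on the law of $A$.

**Theorem 3.2.** For every $\kappa\in(0,1)$ and $W\ge1$ there are $B,\eta>0$ with the following property. Every finite $K$ with $\omega(K)\le W\sqrt m$ has a partition into at most $e^{Bm}$ cells $T$ of diameter at most $\kappa$, with marked points $x_T\in T$. For every $L$-matrix $A$ satisfying (2.2), with probability at least $1-\kappa$, the Hausdorff distance in $|\cdot|_1$ between

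$$A(T-x_T)\qquad\text{and}\qquad\omega(T)B_2^m$$

is at most $\kappa$ for all cells $T$.

It remains to compare the centers of the balls. Call a random vector $a$ *$(q,\gamma)$-Gaussian on $K$* if

$$\big|\mathbb E\psi(\langle a,x_1\rangle,\dots,\langle a,x_q\rangle)-\mathbb E\psi(\langle g,x_1\rangle,\dots,\langle g,x_q\rangle)\big|\le\gamma$$

for all $x_1,\dots,x_q\in K$ and all $1$-Lipschitz $\psi:\mathbb R^q\to[0,1]$. The next lemma uses the polynomial approximation idea of Montanari and Saeed [11].

**Lemma 3.3.** Given $B,r,t,\varepsilon$, there are $q,\gamma$ such that the following holds. Let

$$F(A)=\max_{\iota\in\Omega}\Big[c_\iota-\frac1m\sum_{i=1}^m\psi_{\iota i}\big(\langle a_i,x_{\iota1}\rangle,\dots,\langle a_i,x_{\iota r}\rangle\big)\Big],$$

where $|\Omega|\le e^{Bm}$, $c_\iota\in\mathbb R$, $x_{\iota l}\in K$, and each $\psi_{\iota i}:\mathbb R^r\to[0,r]$ is $t^{-1}$-Lipschitz in each variable. If the rows of $A$ are independent and $(q,\gamma)$-Gaussian on $K$, then $|\mathbb EF(A)-\mathbb EF(G)|\le2\varepsilon$.

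**Proof.** Put $\beta=B/\varepsilon$. Replace the maximum by $F_\beta=(\beta m)^{-1}\log\sum_\iota\exp(\beta m[\cdots])$, so that $F\le F_\beta\le F+\varepsilon$.

We exchange the rows for Gaussian rows one at a time. Conditionally on all rows but the $i$th, $\beta mF_\beta$ is a constant plus $\log Y$, where

$$Y=\sum_\iota\pi_\iota e^{-\beta\psi_{\iota i}}\in[e^{-\beta r},1]$$

and $\pi$ is a probability vector determined by the other rows. Fix a polynomial $P$ within $\beta\varepsilon/4$ of the logarithm on this interval.

The conditional moment $\mathbb EY^j$ is an average of expectations of $[0,1]$-valued functions of $jr$ projections of the row. Their Lipschitz constants depend only on $\beta,t,r,j$. Take $q=r\deg P$ and $\gamma$ small enough. The exchange then changes $\mathbb EP(Y)$ by at most $\beta\varepsilon/2$, and so changes $\mathbb EF_\beta$ by at most $\varepsilon/m$. Sum over the rows. ∎

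**Lemma 3.4.** Given $q,\gamma$, the rows of an $L$-matrix satisfying (2.1) are $(q,\gamma)$-Gaussian on $K$ if $\eta$ is small enough in terms of $q,\gamma$.

**Proof.** This is Lindeberg's argument. Approximate $\psi$ uniformly within $\gamma/4$ by a function whose derivatives up to order three are bounded in terms of $q,\gamma$. Exchange the entries of the row for Gaussian ones in turn. The first two moments agree, and the Taylor remainder for an increment $u\in\mathbb R^q$ is at most $C(q,\gamma)\sum_l\min\{u_l^2,|u_l|^3\}$.

The remainders from the entries of $A$ are controlled by (2.1). For the Gaussian entries, note that $Y=A_{ij}x_j$ satisfies $\mathbb EY^2\mathbf 1_{\{|Y|>|x_j|/2\}}\ge\frac34x_j^2$. Thus $\mathbb E\min\{Y^2,|Y|^3\}\ge\frac38|x_j|^3$, and $\sum_j|x_j|^3\le3\eta$. The total error is at most $\gamma/2+C(q,\gamma)\eta$. ∎

### 3.2 Proof of Theorem 2.3

Take $t$ from Theorem 3.1. We claim that, for small $\eta$,

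$$|\mathbb ES^\pm(A)-\mathbb ES^\pm(G)|\le Cr\varepsilon.\tag{3.2}$$

Given (3.2), the bounds (3.1) place both $\mathbb ES(A)$ and $\mathbb ES(G)$ within $Cr\varepsilon$ of the interval $[\mathbb ES^-(G),\mathbb ES^+(G)]$. This interval has length at most $3r\varepsilon$, so the theorem follows.

To prove (3.2), we may assume that $K$ is finite. Apply Theorem 3.2 with $W=\varepsilon^{-1/2}$ and $\kappa=\varepsilon t$. The same partition serves for $A$ and for $G$, which is also an $L$-matrix. For each cell, choose a Euclidean $\kappa\sqrt m$-net $\mathcal Y_T$ of $\omega(T)B_2^m$ with at most $(3W/\kappa)^m$ points. Define

$$F^\pm(A)=\max\Big[H(x_{T_1},\dots,x_{T_r};\sigma)-\frac1m\sum_{l,i}\varphi^\pm\big(\sigma_{li}(\langle a_i,x_{T_l}\rangle+y_{li})\big)\Big],$$

where the maximum is over cells $T_l$, signs $\sigma_l$ and vectors $y_l\in\mathcal Y_{T_l}$.

On the event of Theorem 3.2, the sets $AT$ and $Ax_T+\mathcal Y_T$ are within Hausdorff distance $2\kappa$ in $|\cdot|_1$. Therefore

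$$|S^\pm(A)-F^\pm(A)|\le r\kappa+2r\kappa/t\le3r\varepsilon.$$

Off that event the difference is at most $2r$. So the expectations differ by at most $5r\varepsilon$, and the same is true for $G$.

The maximum defining $F^\pm$ has at most $e^{B'm}$ terms, with $B'$ depending only on $\varepsilon,r$. Lemmas 3.3 and 3.4 give $|\mathbb EF^\pm(A)-\mathbb EF^\pm(G)|\le2\varepsilon$ for small $\eta$. This proves (3.2). ∎

### 3.3 Proof of Corollary 2.4

The first two cases follow directly, with $L$ constant and $L=4/\sqrt p$ respectively.

In the third case, choose $\beta\in(\alpha/s,1/2)$ and erase the entries exceeding $m^\beta$ in absolute value. Each row changes with probability $O(nm^{-\beta s})=o(1)$, so the distortion changes by $o(1)$ in mean. Rescaling to variance one does not affect signs. It gives an $L$-matrix with $L=O(m^\beta)$, so (2.2) holds for large $m$. The sum in (2.1) is $O(\theta^{\min\{s,3\}-2})=o(1)$. ∎

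### 3.4 Proof of Theorem 2.6

Given $q,\gamma$, the rows are $(q,\gamma)$-Gaussian on $K$ for small $\eta$. Otherwise, take counterexamples with $\eta\to0$ along which the Gram matrices of $x_1,\dots,x_q$ converge. Linear combinations of these points lie in the subspace. By the Cramér–Wold theorem, both vectors of projections converge to the same Gaussian law, a contradiction.

Symmetrization and the contraction principle give

$$\mathbb E\sup_{v\in K}|Av|_1\le1+2\sqrt{d/m}\le3\varepsilon^{-1/2}.$$

Restricting the points in $S^\pm$ to an $\varepsilon^{3/2}t$-net of $K$ therefore changes $\mathbb ES^\pm(A)$ by at most $4r\varepsilon$, and likewise for $G$. The net can be chosen with at most $(3\varepsilon^{-3/2}/t)^{m/\varepsilon}$ points. Lemma 3.3 now gives (3.2), and we conclude as in Section 3.2. ∎

## 4 Stability of Gaussian sign patterns

We start from a known monotonicity property of the density of a Gaussian maximum; see [5]. Near zero it gives a bound that does not depend on the set.

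**Lemma 4.1.** For a finite nonempty set $T$ of unit vectors and $0<t\le1$,

$$\mathbb P\Big(\big|\max_{x\in T}\langle g,x\rangle\big|\le t\Big)\le6t.$$

**Proof.** The maximizer is almost surely unique. Summing over its possible values, the maximum has density $\phi(u)h(u)$, where $\phi$ is the standard normal density and

$$h(u)=\sum_{x\in T}\mathbb P\big(\langle g,y-\langle x,y\rangle x\rangle\le u(1-\langle x,y\rangle)\text{ for all }y\in T\big).$$

The function $h$ is nondecreasing, so $h(1)\int_1^\infty\phi\le1$. Hence the density is at most $3$ on $[-1,1]$. ∎

The next lemma turns this bound for one row into a product bound for many rows.

**Lemma 4.2 (Repair).** Let $T$ and $t$ be as above. Fix $I\subset\{1,\dots,m\}$, signs $(\sigma_i)_{i\in I}$ and an integer $k\ge1$. Outside an event of probability $2^m(6t)^k$, the following implication holds. If some $x\in T$ satisfies $\sigma_i\langle g_i,x\rangle\ge-t$ for all $i\in I$, then some $x'\in T$ satisfies $\sigma_i\langle g_i,x'\rangle\ge t$ for all but at most $k-1$ indices $i\in I$.

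**Proof.** By symmetry we may take $\sigma_i=1$. Call $\langle g_i,x\rangle\ge-t$ the weak constraint at $i$, and $\langle g_i,x\rangle\ge t$ the strong constraint.

Suppose the weak constraints have a common solution in $T$. Visit the indices of $I$ in increasing order. At index $i$, replace the weak constraint by the strong one if the system remains solvable. Otherwise delete the constraint altogether, and call $i$ *lost*. The system is always solvable, so it suffices to bound the probability that $k$ indices are lost.

Fix $i_1<\dots<i_k$ in $I$. Let $T_l$ be the set of points of $T$ that satisfy the strong constraints at the indices $i<i_l$ other than $i_1,\dots,i_{l-1}$, and the weak constraints at the indices $i>i_l$. If $i_1,\dots,i_k$ are the first $k$ lost indices, then each event

$$E_l=\Big\{T_l\ne\emptyset,\quad -t\le\max_{x\in T_l}\langle g_{i_l},x\rangle<t\Big\}$$

occurs.

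The set $T_l$ does not depend on $g_{i_1},\dots,g_{i_l}$. By Lemma 4.1, $E_l$ has probability at most $6t$ conditionally on all rows but $g_{i_l}$. Moreover, $E_{l+1},\dots,E_k$ do not depend on $g_{i_l}$. Integrating over $g_{i_1},g_{i_2},\dots$ in this order gives $\mathbb P(E_1\cap\dots\cap E_k)\le(6t)^k$. There are at most $2^m$ choices of the indices. ∎

**Proof of Theorem 3.1.** We may assume that $K$ is finite. By Sudakov minoration, it has a partition into at most $e^{Cm/\varepsilon^3}$ sets of diameter at most $\varepsilon$. Apply Lemma 4.2 with $k=\lceil\varepsilon m\rceil$ to each set and each of the $3^m$ choices of $I$ and signs. For $t$ small enough in terms of $\varepsilon$, the total failure probability is at most

$$\big(6e^{C/\varepsilon^3}(6t)^\varepsilon\big)^m\le\varepsilon.$$

Suppose no failure occurs, and consider any $x\in K$ and $\sigma\in\{\pm1\}^m$. Let $I=\{i:\sigma_i\langle g_i,x\rangle\ge-t\}$. The lemma provides $x'\in K$ with $\|x-x'\|\le\varepsilon$. Each index outside $I$ already costs $1$ under $\varphi^+$ at $x$. All but at most $\varepsilon m$ indices of $I$ cost nothing under $\varphi^-$ at $x'$. Thus

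$$\frac1m\sum_i\varphi^-(\sigma_i\langle g_i,x'\rangle)\le\frac1m\sum_i\varphi^+(\sigma_i\langle g_i,x\rangle)+\varepsilon.$$

Doing this for each of the $r$ points gives $S^+(G)\le S^-(G)+2r\varepsilon$. On the failure event, $S^+-S^-\le r$. ∎

## 5 Local properties of non-Gaussian maps

This section proves Theorem 3.2. We use three published results.

- **Majorizing measures [18].** A finite set $K$ has a sequence of successively finer partitions $\mathcal P_s$, with $|\mathcal P_s|\le2^{2^s}$, such that $\sum_{s\ge0}2^{s/2}\operatorname{diam}\mathcal P_s(x)\le C\omega(K)$ for every $x$. Here $\mathcal P_s(x)$ is the cell containing $x$.
- **Subgaussian comparison [18].** Let $\zeta$ have independent centered coordinates of subgaussian norm at most $\nu$, and let $0\in V\subset\rho B_2^n$. For $u\ge1$, with probability at least $1-e^{-u}$, $\sup_{v\in V}|\langle\zeta,v\rangle|\le C\nu(\omega(V)+\rho\sqrt u)$.
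- **Sakhanenko's coupling [16].** Let $X_i$ be independent and centered, with $\lambda\mathbb E|X_i|^3e^{\lambda|X_i|}\le\mathbb EX_i^2$. Put $v^2=\sum_i\mathbb EX_i^2$. Then $\sum_iX_i$ can be coupled with $Y\sim\mathcal N(0,v^2)$ so that $\mathbb E\exp(c\lambda|\sum_iX_i-Y|)\le1+\lambda v$.

### 5.1 Choosing the cells

**Lemma 5.1.** Let $K$ be finite, $\omega(K)\le W\sqrt m$ and $\rho\in(0,1)$. There is a partition of $K$ into at most $e^{B(W,\rho)m}$ cells of diameter at most $\rho$, with marked points $x_T$, such that for every $\Lambda\ge1$, with probability at least $1-e^{-\Lambda m}$,

$$\Big|\max_{v\in T-x_T}\langle g,v\rangle-\omega(T)\Big|\le3\rho\sqrt{\Lambda m}\qquad\text{for all cells }T.\tag{5.1}$$

**Proof.** Choose $s_0$ with $m\le2^{s_0}<2m$. By the majorizing measure theorem, each $x$ has a first level $s\in[s_0,s_0+\lceil CW/\rho\rceil]$ at which

$$2^{s/2}\operatorname{diam}\mathcal P_s(x)\le\rho\sqrt m.$$

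The corresponding cells form a partition with the stated size and diameters. Mark any point in each cell.

By Gaussian concentration, a cell of level $s$ violates (5.1) with probability at most $2e^{-4\Lambda2^s}$. There are at most $2^{2^s}$ such cells. Summing over $s\ge s_0$ gives at most $e^{-\Lambda m}$. ∎

### 5.2 The support function of the image

Let $\tilde A\in\mathbb R^{2m\times n}$ consist of $A$ stacked on an independent copy. The extra rows will let us reach the interior of a ball as well as its boundary. For $M\ge2$ put

$$Q=\{z\in\mathbb R^{2m}:\|z\|\le1,\ \|z\|_\infty\le M/\sqrt m\},\qquad h_T(z)=\max_{v\in T-x_T}\langle z,\tilde Av\rangle.$$

**Lemma 5.2.** Given $\gamma\in(0,1)$, $M$ and $W$, choose $\rho$ small enough and then $\eta$ small enough. If (2.2) holds, then with probability at least $1-\gamma$, all cells of Lemma 5.1 satisfy

$$\big|h_T(z)-\omega(T)\|z\|\big|\le\gamma\sqrt m\qquad\text{for all }z\in Q.\tag{5.2}$$

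**Proof.** *Reduction to a net.* Put $\gamma'=\gamma/(10W)$. Choose $\mathcal Z\subset Q$ with $Q\subset\mathcal Z+\gamma'Q$ and $|\mathcal Z|\le(3/\gamma')^{2m}$.

It suffices to prove (5.2) on $\mathcal Z$ with $\gamma/2$. Indeed, sublinearity then gives $\sup_Qh_T\le4W\sqrt m$, and passing from $z$ to its net point costs at most $5W\gamma'\sqrt m$. Fix $\Lambda=\Lambda(\gamma,W)\ge1$ such that $4|\mathcal Z|e^{-\Lambda m}\le\gamma/2$.

*Parameters.* Set

$$b=\frac{ML}{\sqrt m},\qquad \ell=1+\log(e+n/m)+2\log(1/b),\qquad k=\lceil b^2m/\rho^3\rceil.$$

By (2.2), both $b$ and $b^2\ell$ tend to zero with $\eta$. We may therefore assume that they are as small as we wish in terms of $\rho$. Since $b^2m\ge1$, we then have $\log(en/k)\le\ell$ and $k\ell\le m$.

*Coupling.* For fixed $z\in Q$, the vector $\xi=\tilde A^{\mathsf T}z$ has independent coordinates. Apply Sakhanenko's theorem to each of them with $\lambda=1/b$. This gives $\xi=\|z\|g+R$, where $g$ is standard Gaussian and the $R_j$ are independent and centered, with

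$$\mathbb P(|R_j|>u)\le(2/b)e^{-cu/b}.\tag{5.3}$$

*The largest coordinates.* Let $\|\xi\|_{(k)}$ be the largest Euclidean norm of at most $k$ coordinates of $\xi$. By (5.3),

$$(\mathbb E|\xi_j|^{2\ell})^{1/(2\ell)}\le C\sqrt\ell+Cb\ell\le C\sqrt\ell.$$

Hölder's inequality gives

$$\mathbb E\|\xi\|_{(k)}\le C\sqrt{k\ell}\,(n/k)^{1/(2\ell)}\le C\sqrt m,\tag{5.4}$$

and the same bound holds for $g$.

Let $\chi\in\{\pm1\}^{2m}$ be a vector of independent random signs, so that $\chi/\sqrt{2m}\in Q$. Symmetrization, contraction and (5.4) yield

$$\mathbb E\sup_{\|v\|\le1,\ \|v\|_0\le k}\|\tilde Av\|_1\le2m+2\,\mathbb E\|\tilde A^{\mathsf T}\chi\|_{(k)}\le Cm.$$

By Markov's inequality and duality, with probability at least $1-\gamma/2$,

$$\|\tilde A^{\mathsf T}z\|_{(k)}\le CM\sqrt m/\gamma\qquad\text{for all }z\in Q.\tag{5.5}$$

This single event covers all $z$, so it does not enter the union bound.

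*The coupling error.* Fix $z\in\mathcal Z$. Write $R=R'+R''$, where $R''$ keeps the coordinates exceeding $\rho^2/b$ in absolute value.

For $\rho\le u\le\rho^2/b$, the bound in (5.3) is at most $e^{-cu/(2b)}\le e^{-cu^2/(2\rho^2)}$. Hence each $R'_j$ has subgaussian norm at most $C\rho$.

Also by (5.3), both $\mathbb P(R''_j\ne0)$ and $\mathbb E|R''_j|$ are at most $q_0=e^{-c\rho^2/(2b^2)}$. Since $b^2\ell$ is small,

$$\|\mathbb ER'\|\le\sqrt n\,q_0\le\sqrt m,\qquad\mathbb P(\|R''\|_0\ge k)\le(enq_0/k)^k\le e^{-cm/(4\rho)}\le e^{-\Lambda m}.$$

The last inequality holds for small $\rho$.

Let $V=\bigcup_T(T-x_T)$. Then $0\in V\subset\rho B_2^n$ and $\omega(V)\le2W\sqrt m$. Each of the following fails with probability at most $e^{-\Lambda m}$:

- the estimate (5.1);
- $\|R''\|_0<k$;
- $\|g\|_{(k)}\le C\sqrt{\Lambda m}$, by (5.4) and Gaussian concentration;
- $\sup_{v\in V}|\langle R'-\mathbb ER',v\rangle|\le C\rho(W+\sqrt\Lambda)\sqrt m$, by subgaussian comparison.

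Suppose these four statements and (5.5) hold. Then $\|R''\|\le\|\xi\|_{(k)}+\|g\|_{(k)}$. Bounding the contributions of $R''$ and $\mathbb ER'$ by Cauchy–Schwarz, we obtain for every cell

$$\big|h_T(z)-\omega(T)\|z\|\big|\le3\rho\sqrt{\Lambda m}+\sup_{v\in V}|\langle R,v\rangle|\le C\rho\big(W+\sqrt\Lambda+M/\gamma\big)\sqrt m.$$

This is at most $\gamma\sqrt m/2$ for small $\rho$. A union bound over $\mathcal Z$ finishes the proof. ∎

### 5.3 Proof of Theorem 3.2

Assume (5.2), fix a cell, and put $w=\omega(T)\le W\sqrt m$. The support function of $Q$ at $y$ is the minimum of $\|y'\|+M\|y''\|_1/\sqrt m$ over decompositions $y=y'+y''$. So for every $v\in T-x_T$ we can write $\tilde Av=y'+y''$ with

$$\|y'\|+\alpha\le w+\gamma\sqrt m,\qquad\alpha=M\|y''\|_1/\sqrt m.\tag{5.6}$$

Restricting to the first $m$ coordinates shows that $Av$ is within $\gamma+2W/M$ of $wB_2^m$ in $|\cdot|_1$.

Conversely, let $u\in B_2^m$. Erase its entries that exceed $M/(2\sqrt m)$ in absolute value. This moves $wu$ by at most $2W/M$ in $|\cdot|_1$. Append $m$ equal entries to obtain a unit vector $z\in\mathbb R^{2m}$ with $\|z\|_\infty\le M/(2\sqrt m)$.

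Choose $v$ attaining $h_T(z)$ and decompose $\tilde Av$ as in (5.6). By (5.2),

$$\langle z,y'\rangle+\alpha/2\ge w-\gamma\sqrt m.$$

Comparing with (5.6) gives $\alpha\le4\gamma\sqrt m$ and $\langle z,y'\rangle\ge w-3\gamma\sqrt m$. Therefore

$$\|y'-wz\|^2\le(w+\gamma\sqrt m)^2-2w(w-3\gamma\sqrt m)+w^2\le9W\gamma m.$$

It follows that $|Av-wu|_1\le2W/M+4\gamma/M+3\sqrt{W\gamma}$.

Choose $M$ large and $\gamma\le\kappa$ small so that both distances are at most $\kappa$. Then take $\rho\le\kappa$ and $\eta$ as in Lemma 5.2. ∎

## 6 Necessity of the conditions

We prove the three statements of Theorem 2.5 in turn.

### 6.1 Large coordinates

Let $x$ have $s$ entries equal to $s^{-1/2}$, and let $K=\{x,-x\}$. The Gaussian distortion is zero almost surely. A sparse row misses the support of $x$ with probability $(1-p)^s\ge e^{-2ps}$, and then gives both points the same bit. Thus $\mathbb E\delta_{bin}(A,K)\ge e^{-2ps}$.

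### 6.2 Large ambient dimension

Let $x_0$ have its first $m$ entries equal to $m^{-1/2}$. Among the other coordinates, choose $m$ disjoint blocks of size $N=\lceil e^{c_0pm/2}\rceil$. For a small constant $\tau$, put $\alpha=\tau/\sqrt{m\log N}$.

Let $V$ consist of the vectors $\alpha\sum_{j\in J}e_j$, where $J$ selects at most one index from each block. Let $K$ consist of the normalizations of the points of $x_0+V$. The radius of $V$ is $\tau/\sqrt{\log N}=o(1)$, so all angles in $K$ are $o(1)$. Moreover $\theta^2=o(p)$, $\omega(V)\le(\sqrt2+o(1))\tau\sqrt m$, and $\omega^2(K)=O(m)$.

For a constant $u\in(0,1)$ and the matrix under consideration, put

$$I=\{i:|\langle a_i,x_0\rangle|\le u\},\qquad\sigma_i=\operatorname{sgn}\langle a_i,x_0\rangle.$$

These are independent of the columns in the blocks. By the central limit theorem, $um/2\le|I|\le um$. This and the estimates below hold with probability $1-o(1)$.

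**Gaussian matrices:** Take $u=\tau^{2/3}$. Chevet's inequality and concentration give $\sup_{v\in V}\|Gv\|\le2\tau\sqrt m$. Adding $v$ to $x_0$ therefore changes at most a fraction $u+4\tau^2/u^2=5u$ of the signs.

For a lower bound, select in each block the column maximizing the average of $-\sigma_iG_{ij}$ over $i\in I$. For the resulting $v$, the average of $-\sigma_i(Gv)_i$ over $I$ is

$$(1+o(1))\,\alpha m\sqrt{2\log N/|I|}\ge(\sqrt2-o(1))u.$$

The deviations from this average are independent of the selection and have variance at most $\alpha^2m=o(1)$. So almost all signs in $I$ change. Altogether,

$$\tfrac12\tau^{2/3}-o(1)\le\delta_{bin}(G,K)\le10\tau^{2/3}+o(1).\tag{6.1}$$

**Rademacher matrices:** Here $\|Av\|_\infty\le\alpha m\le\tau\sqrt{2/c_0}$. Hence $\delta_{bin}(A,K)\le\tau\sqrt{2/c_0}+o(1)$. For small $\tau$ this is below the lower bound in (6.1).

**Sparse matrices:** Take $u$ small and put $\lambda=u^{-3/4}$, $\tau=2\sqrt{c_0}\,u/\lambda$ and $k=\lceil\lambda p|I|\rceil$. Since $p\to0$, eventually $k\le|I|$. Call a column *good* if it has exactly $k$ nonzero entries in $I$, each satisfying $-\sigma_iA_{ij}\ge p^{-1/2}$. This has probability at least

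$$(p|I|/(7k))^k(1-p)^{|I|}\ge\exp(-Cpm\,u\lambda\log\lambda)\ge N^{-1/2}$$

when $u$ is small enough. So each block contains a good column with probability $1-o(1)$.

Select the first good column of every block that has one. Their supports in $I$ are independent uniform $k$-subsets. Since $pm\to\infty$, almost every row in $I$ meets at least $\lambda pm/2$ of them. For such a row,

$$-\sigma_i(Av)_i\ge\alpha\lambda m\sqrt p/2=(\sqrt2+o(1))u.$$

Thus $\delta_{bin}(A,K)\ge u/2-o(1)$. The upper bound in (6.1) is $O_{c_0}(u^{7/6})+o(1)$, which is smaller for small $u$.

### 6.3 Large width and the rate

Choose $\mathcal C\subset\{\pm1\}^{n-1}$ with $|\mathcal C|\ge e^{cn}$ and all pairwise inner products at most $(n-1)/100$ in absolute value. A random choice has these properties. Let $K_0$ be the set of normalized differences of distinct words. Two points of $K_0$ that are neither equal nor opposite have inner product at most $0.53$ in absolute value.

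Replace each $x\in K_0$ by the two *twins* $(\sqrt{1-t^2}\,x,\pm t)$ to obtain $K$. For small $t$ we have $\theta=O(n^{-1/2})$.

Take $t$ so small that, with probability $1-o(1/m)$, the matrix $G$ gives both twins the code of $(x,0)$ for every $x\in K_0$. On that event $\delta_{bin}(G,K)\le0.7$. On the same event, the statistic $S=\sup_{x,y}(d_H/2-\|x-y\|)$ vanishes at $G$.

On the other hand, $k$ Rademacher rows take at most $n^k$ values on $\mathcal C$. If $n^k<|\mathcal C|$, these rows all vanish on some $x\in K_0$, and the codes of its twins differ in $k$ bits.

With $n=\lceil Cm\log m\rceil$ we can take $k=m$, so $\delta_{bin}(A,K)\ge1-o(1)$. With $n=m+1$ we can take $k\ge cm/\log m$, so $S(A)\ge c'/\log m$. This completes the proof of Theorem 2.5. ∎

## 7 Sketching for universal binary embedding

We prove Theorem 2.7. As in the transform of Ailon and Chazelle [2], we flatten the input and then apply a sparse matrix. By padding, assume that $n\ge2$ is a power of two.

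Let $\mathsf H$ be the $n\times n$ Walsh–Hadamard matrix with entries $\pm1$. Let $D_1,\dots,D_J$ be independent diagonal standard Gaussian matrices, and put $N=Jn$. Cherapanamjeri and Nelson [4] proved the following for every $1$-Lipschitz $f$ and $\gamma\in(0,1/2)$. If $J\ge C(\gamma)\log^Cn$, then with probability at least $1-\gamma$,

$$\sup_{\|z\|\le1}\Big|\frac1N\sum_{j,k}f\big((\mathsf HD_jz)_k\big)-\mathbb Ef(\|z\|Z)\Big|\le\gamma,\qquad Z\sim\mathcal N(0,1).\tag{7.1}$$

Put $\Gamma=J^{-1}\sum_jD_j^2$ and define

$$Ux=N^{-1/2}\big(\mathsf HD_j\Gamma^{-1/2}x\big)_{j\le J}.$$

This is a linear isometry, so Gaussian matrices have the same distortion law on $UK$ and on $K$. After increasing $C(\gamma)$, the diagonal entries of $\Gamma$ lie in $[1-\gamma,1+\gamma]$ with probability at least $1-\gamma$.

For $M\ge1$, apply (7.1) with $z=\Gamma^{-1/2}x/2$ and $f(u)=\min\{4u^2,M^2\}/(4M)$. For every unit $x$, the vector $y=\sqrt N\,Ux$ satisfies

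$$\frac1N\sum_k\min\{y_k^2,M^2\}\ge1-C(M^{-2}+M\gamma),\qquad\frac1N\sum_ky_k^2=1.$$

So the coordinates of $Ux$ exceeding $2M/\sqrt N$ in absolute value have total squared norm at most $C(M^{-2}+M\gamma)$.

Let $P\in\mathbb R^{m\times N}$ be an independent $p$-sparse Gaussian matrix, and set $A=PU$. In (2.1), use the square on the large coordinates of $Ux$ and the cube on the others. The sum for $P$ on $UK$ is then at most

$$C\big(M^{-2}+M\gamma+M/\sqrt{pN}\big).$$

Choose $M$ large and then $\gamma\le\varepsilon/4$ small, both in terms of $\varepsilon$. Set

$$p=\min\Big\{1,\ C(\varepsilon)\Big(\frac1N+\frac{\log(e+N/m)}m\Big)\Big\}.$$

If $p=1$, then $A$ is standard Gaussian. Otherwise, outside an event of probability $2\gamma$ for $U$, Theorem 2.3 applies to $P$ and $UK$ with accuracy $\varepsilon/2$. Distortions lie in $[0,1]$, so the claimed bound follows.

Applying $U$ takes $O(N\log n)$ operations, and $P$ has $O_\varepsilon(m+N\log N)$ nonzero entries in expectation. ∎
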